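\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp convergence rates for random Fourier features\\ in deep kernel hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
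In deep kernel hedging, a representation of the market state is trained after $D$ random Fourier features have been drawn. Dupret, Hainaut and Motte proved, without a rate, that the resulting problem converges to the exact kernel problem. We determine the worst-case rate. Let $\lambda$ be the ridge parameter. For any family of representations with values in a ball of radius $R$ in $\R^p$, the error in the optimal value is at most of order $\sqrt{p\log R/(\lambda D)}$, up to logarithms of $D$, and we prove a lower bound of this order. For Lipschitz parametric families we obtain a bound free of logarithms of $D$, which a linear representation attains up to a universal constant. Up to logarithms, the hedging strategies converge uniformly at rate $D^{-1/2}$ for smooth risks and at rate $D^{-1/4}$ for general convex risks, including CVaR. The exponent $1/4$ is attained in polylogarithmic dimension. We also identify how fast the latent radius may grow before convergence fails.
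\end{abstract}
\textsc{Keywords:} Hedging, Deep kernel learning, Random Fourier features, Convergence rates, Lower bounds.

\section{Introduction}

In an incomplete market a derivative usually cannot be replicated, and a hedge is chosen by minimizing some measure of the residual risk. Since closed-form solutions are scarce, this minimization is often carried out on sample paths, over a flexible class of strategies. Neural networks \citep{buehler} and reproducing kernel Hilbert spaces (RKHS) \citep{nian} are two such classes.

\citet{dhm} combine the two through the deep kernels $K_\theta(x,x')=K(\psi_\theta(x),\psi_\theta(x'))$ of \citet{wilson}. To make training affordable, they replace the base kernel $K$ by $D$ random Fourier features (RFF) \citep{rr07} and then optimize the representation $\psi_\theta$. Their main result, Theorem 3.4, justifies this step. It assumes compact input and parameter sets, a jointly continuous representation, a spectral measure with a second moment, and a convex loss that is bounded below. It concludes that the RFF optimal value $\cV_D$ tends almost surely to the exact value $\cV$, and that limit points of RFF minimizers are exact minimizers. It does not say how many features are needed.

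Much is known when the kernel is fixed. The optimal rate of uniform kernel approximation is due to \citet{ss}. Kernel errors are propagated to learned functions by \citet{cortes} and \citet{sutherland}, and to squared maximum mean discrepancies by \citet{sutherland} and \citet{dutta}. For ridge regression, about $1/\lambda$ features suffice \citep{avron,rudi}; see \citet{li} and \citet{wang} for further losses and statistical guarantees. \citet{bach}, \citet{chen} and \citet{ming} approximate a whole ball of functions with one draw of features, with coefficient norms controlled up to constant or larger factors.

A trained representation raises a further difficulty, because $\theta$ depends on the features and can exploit their sampling error. Uniform kernel approximation is immune to this dependence, but leads to a number of features of order $1/\lambda^2$ (Remark~\ref{rem:baseline}). Approximation with an inflated norm does not give convergence of the penalized value. We instead compare the \emph{unit balls} of the exact and the RFF spaces in the uniform norm, in both directions and with no inflation. This comparison is preserved by composition with any representation. Our contributions are as follows.
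\begin{itemize}
\item We bound $|\cV_D-\cV|$ by $\sqrt{p\log R/(\lambda D)}$, up to logarithms of $D$ and explicit scale factors. No compactness of the parameter set and no continuity of the representation are needed. CVaR hedging and a learned initial price in quadratic hedging are covered. We also give uniform rates for the strategies (Theorem~\ref{thm:main}).
\item We remove the logarithms of $D$ for Lipschitz parametric families (Theorem~\ref{thm:param}).
\item We prove lower bounds for the values and the strategies (Theorems~\ref{thm:lower} and~\ref{thm:quarter}). In the worst case, training the representation multiplies the required number of features by $p\log R$.
\item We show that, in fixed dimension, convergence is guaranteed exactly when $\log R=o(D)$. With an unconstrained output bias, the RFF value converges to the exact value for the penalty $\lambda/2$ (Section~\ref{sec:unbounded}).
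\end{itemize}

Two of our tools are adapted from other fields. The upper bound uses Maurey's empirical method, as developed for restricted isometries by \citet{rv} and \citet{hr}. \citet{bik} have since reduced the logarithmic factors in such bounds at fixed distortion; we have not tried to optimize ours. The lower bound for the values uses the Sudakov minoration for Bernoulli processes of \citet{talagrand}.

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} concludes, and the longer proofs are collected in Section~\ref{sec:appendix}. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Deep kernel hedging}\label{sec:setting}

\subsection{The empirical hedging problem}

We fix $N$ sample paths with $n$ trading periods. On path $i$, let $X^i_k\in\cX$ be the features observed at the start of period $k$, and let $G^i_k$ be the gain, capitalized to maturity, from holding one unit of the asset over that period. Here $\cX$ is any set. With liability $Y^i$, terminal cash account $B^i_T$ and initial capital $v_0$, a strategy $\phi:\cX\to\R$ has hedging errors and risk
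\[
\cE_i(\phi)=Y^i-B_T^iv_0-\sum_{k=0}^{n-1}G^i_k\,\phi(X^i_k),
\qquad \cR(\phi)=\rho\big(\cE_1(\phi),\dots,\cE_N(\phi)\big).
\]
Norms and subgradients on $\R^N$ refer to the inner product $\langle u,u'\rangle_N=\frac1N\sum_iu_iu_i'$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\rho:\R^N\to\R$ is convex, and its subgradients at points of $\{\rho\le\cR(0)\}$ have norm at most $L$.
\end{assumption}

\begin{rem}
The assumption covers all the objectives of \citet{dhm}. For quadratic hedging, $\rho(\mathbf e)=\|\Pi\mathbf e\|_N^2$ and $L=2\sqrt{\cR(0)}$. Here $\Pi$ is the identity if $v_0$ is fixed, and the projection orthogonal to $(B_T^i)_i$ if $v_0$ is learned. For CVaR with tail probability $\tilde\alpha$, subgradients have entries in $[0,1/\tilde\alpha]$ and mean one, so $L=\tilde\alpha^{-1/2}$. Finally, let $\rho(\mathbf e)=\frac1N\sum_i\mathcal L(e_i)$ with $\mathcal L$ convex and bounded below. On $\{\rho\le\cR(0)\}$, each $e_i$ lies in a fixed sublevel set of $\mathcal L$. A convex function on $\R$ has bounded slopes on each sublevel set, so some finite $L$ works.
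\end{rem}

Put $a_i=\sum_k|G_k^i|$ and $\Lambda=L\|a\|_N$, and discard the trivial case $\Lambda=0$. Let $\nu$ be the probability measure proportional to $\sum_{i,k}a_i|G^i_k|\delta_{X^i_k}$, and let $\overline\cR=\min\{\cR,\cR(0)\}$. Restricting $\rho$ to segments shows that $\min\{\rho,\cR(0)\}$ is $L$-Lipschitz. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lip}
|\overline\cR(\phi)-\overline\cR(\phi')|\le\Lambda\|\phi-\phi'\|_{L^2(\nu)}\le\Lambda\|\phi-\phi'\|_\infty .
\end{equation}

Let $\cH$ be an RKHS on $\cX$ with a bounded kernel $K_\cH$, and let $\lambda>0$. The functional $\cR+\lambda\|\cdot\|_\cH^2$ is continuous and strongly convex. We write $\phi_\cH$ for its minimizer, $\cV_\cH$ for its minimum and $W_\cH=\cR(0)-\cV_\cH\ge0$ for the gain from hedging. For $\phi\in\cH$ we have $\cV_\cH\le\overline\cR(\phi)+\lambda\|\phi\|_\cH^2$ and
\begin{equation}\label{eq:strong}
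\lambda\|\phi-\phi_\cH\|_\cH^2\le\cR(\phi)+\lambda\|\phi\|_\cH^2-\cV_\cH,
\qquad\text{so that}\qquad\lambda\|\phi_\cH\|_\cH^2\le W_\cH .
\end{equation}
The first-order condition provides $u\in\partial\rho(\cE(\phi_\cH))$ such that the signed measure $\mu_\cH=\frac1N\sum_{i,k}u_iG^i_k\delta_{X^i_k}$ satisfies
\begin{equation}\label{eq:foc}
\|\mu_\cH\|_1\le\Lambda,\qquad
2\lambda\phi_\cH=\int K_\cH(x,\cdot)\,d\mu_\cH(x),\qquad
\cR(\phi)\ge\cR(\phi_\cH)-\int(\phi-\phi_\cH)\,d\mu_\cH
\end{equation}
for every function $\phi$, where $\|\cdot\|_1$ is the total variation norm. Let $\cH'$ be a second such space. Adding $\lambda\|\phi\|_{\cH'}^2$ to the last inequality and minimizing both sides over $\cH'$ gives
\begin{equation}\label{eq:dual}
\cV_{\cH'}\ge\cV_\cH-\frac1{4\lambda}\iint(K_{\cH'}-K_\cH)\,d\mu_\cH\,d\mu_\cH .
\end{equation}

\subsection{Deep kernels and random Fourier features}

Let $K(z,z')=\kappa(z-z')$ be a continuous real kernel on $\R^p$ with $\kappa(0)=1$ and spectral measure $p_K$. Let $P=p_K\otimes\mathcal U(0,2\pi)$, and let $P_D$ be the empirical measure of the first $D$ terms of an i.i.d.\ sequence $\omega_j=(w_j,b_j)$ with law $P$. All probabilities refer to this sequence. With $\varphi_z(w,b)=\sqrt2\cos(w^\top z+b)$, the base kernel and its RFF approximation are
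\[
K(z,z')=P(\varphi_z\varphi_{z'}),\qquad\widetilde K_D(z,z')=P_D(\varphi_z\varphi_{z'}).
\]
We write $\|\cdot\|_P$ and $\|\cdot\|_{P_D}$ for the $L^2$ norms. Whenever $\sigma$ appears, it is a positive number with $\E\|w\|^2\le\sigma^2<\infty$. For the Gaussian kernel $\kappa(z)=e^{-\|z\|^2/2}$ we take $\sigma=\sqrt p$.

Let $\psi_\theta:\cX\to\R^p$, $\theta\in\Theta$, be a nonempty family of maps. Composing $K$ and $\widetilde K_D$ with $\psi_\theta$ gives kernels $K_\theta$ and $\widetilde K_{\theta,D}$, with spaces $\cH_\theta$ and $\cH_{\theta,D}$. By \citet[Theorem 4.21]{sc}, their closed unit balls are
\begin{equation}\label{eq:balls}
\big\{x\mapsto P(f\varphi_{\psi_\theta(x)}):\|f\|_P\le1\big\}
\quad\text{and}\quad
\big\{x\mapsto P_D(f\varphi_{\psi_\theta(x)}):\|f\|_{P_D}\le1\big\}.
\end{equation}
Thus hedging in $\cH_{\theta,D}$ is the usual ridge problem in the coefficients $\beta_j=f(\omega_j)/\sqrt D$. We denote the minimizers in the two spaces by $\phi^\star_\theta$ and $\phi^\star_{D,\theta}$, and the minima by $\cV(\theta)$ and $\cV_D(\theta)$. The exact and RFF hedging problems have values
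\[
\cV=\inf_{\theta\in\Theta}\cV(\theta),\qquad\cV_D=\inf_{\theta\in\Theta}\cV_D(\theta).
\]
Finally, fix any $W>0$ with $W\ge\cR(0)-\cV$, and set
\[
\Gamma=\max\Big\{1,\frac{\Lambda^2}{\lambda W}\Big\}.
\]
The choice $W=\Lambda^2/(4\lambda)$ is always admissible, by \eqref{eq:lip}. For a nonnegative risk one may take $W=\cR(0)$, and then $\Gamma$ is of order $1/\lambda$. The data enter our bounds on the values only through $W$ and $\Gamma$.

\section{Convergence rates for the RFF hedging problem}\label{sec:upper}

\subsection{Uniform approximation of the unit balls}

Let $d(\cH,\cH')$ denote the Hausdorff distance, in the uniform norm, between the closed unit balls of $\cH$ and $\cH'$. This distance controls both the values and the strategies.

\begin{lem}[Comparison]\label{lem:comp}
Suppose that $d(\cH,\cH')\le\eta$ and $W_\cH\le\overline W$. Put $\epsilon=\Lambda\eta/\sqrt\lambda$ and $\Delta=\epsilon(\overline W^{1/2}+\epsilon)$. Then $|\cV_\cH-\cV_{\cH'}|\le\Delta$. If moreover $K_\cH\le1$, then
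\[
\|\phi_\cH-\phi_{\cH'}\|_\infty\le\Delta/\Lambda+2\sqrt{\Delta/\lambda}.
\]
\end{lem}

\begin{proof}
By continuity in $\eta$, we may assume $d(\cH,\cH')<\eta$. Choose $f\in\cH$ with $\|f\|_\cH\le\|\phi_{\cH'}\|_{\cH'}$ and $\|f-\phi_{\cH'}\|_\infty\le\eta\|\phi_{\cH'}\|_{\cH'}$. By \eqref{eq:lip} and \eqref{eq:strong},
\[
\cV_\cH\le\overline\cR(f)+\lambda\|f\|_\cH^2\le\cV_{\cH'}+\epsilon W_{\cH'}^{1/2}.
\]
Hence $W_{\cH'}\le\overline W+\epsilon W_{\cH'}^{1/2}$, which gives $\epsilon W_{\cH'}^{1/2}\le\Delta$. Exchanging the two spaces gives $\cV_{\cH'}\le\cV_\cH+\Delta$, and the first claim follows.

We have also obtained $\|f-\phi_{\cH'}\|_\infty\le\Delta/\Lambda$ and $\overline\cR(f)+\lambda\|f\|_\cH^2\le\cV_\cH+2\Delta$. If $\cR(f)\le\cR(0)$, then \eqref{eq:strong} yields $\lambda\|f-\phi_\cH\|_\cH^2\le2\Delta$. Otherwise $W_\cH+\lambda\|f\|_\cH^2\le2\Delta$, so that $\lambda\|f-\phi_\cH\|^2_\cH\le2\lambda\|f\|_\cH^2+2W_\cH\le4\Delta$. It remains to note that $\|\cdot\|_\infty\le\|\cdot\|_\cH$.
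\end{proof}

Let $\mathcal Z\subset\R^p$ be the closed ball of radius $R$ centered at the origin. Let $\eta_D$ be the distance $d$ between the RKHSs of $K$ and $\widetilde K_D$ on $\mathcal Z$.

\begin{prop}[Approximation of the unit ball]\label{prop:balls}
Almost surely, $\eta_D\to0$. For every draw, $|\widetilde K_D-K|\le5\eta_D$ on $\mathcal Z\times\mathcal Z$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:eta}
\eta_D\le C\sqrt{\frac hD}\,\log\Big(e+\frac Dh\Big),
\qquad h=p\log\big(e+2\sigma R\sqrt{D/p}\big)+\log\frac2\delta .
\end{equation}
Only the last statement requires a moment of $p_K$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:balls}.
\end{proof}

\subsection{Rates for arbitrary bounded representations}

We can now state the main result.

\begin{thm}[Rates for the RFF hedging problem]\label{thm:main}
Suppose that $\|\psi_\theta(x)\|\le R$ for all $\theta$ and $x$, and put $\Delta_D=W(\sqrt\Gamma\,\eta_D+\Gamma\eta_D^2)$. Then $\Delta_D\to0$ almost surely and, with probability at least $1-\delta$,
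\begin{equation}\label{eq:rate}
\Delta_D\le CW(s+s^2),\qquad s=\sqrt{\frac{\Gamma h}D}\,\log\Big(e+\frac Dh\Big).
\end{equation}
Moreover, the following statements hold, the first three for every draw of the features.
\begin{enumerate}
\item[(i)] The values satisfy $|\cV_D-\cV|\le\sup_\theta|\cV_D(\theta)-\cV(\theta)|\le\Delta_D$. In particular, any minimizer $\theta_D^\star$ of $\cV_D(\cdot)$ satisfies $\cV(\theta^\star_D)\le\cV+2\Delta_D$.
\item[(ii)] The strategies satisfy $\sup_\theta\|\phi^\star_{D,\theta}-\phi^\star_\theta\|_\infty\le\Delta_D/\Lambda+2\sqrt{\Delta_D/\lambda}$.
\item[(iii)] If $\rho$ has an $L_1$-Lipschitz gradient, then
\[
\sup_\theta\|\phi^\star_{D,\theta}-\phi^\star_\theta\|_\infty
\le\frac{5\Lambda}{2\lambda}\Big(1+\frac{\|a\|_N}2\sqrt{\frac{L_1}\lambda}\Big)\eta_D .
\]
\item[(iv)] If $\Theta$ and $\cX$ are compact metric spaces and $\psi$ is jointly continuous, then the distance in $\Theta\times C(\cX)$ from $(\theta_D^\star,\phi^\star_{D,\theta_D^\star})$ to the set of exact minimizers tends to zero almost surely.
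\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Parts (i) and (iv) contain Theorem 3.4 of \citet{dhm}, and show that its moment condition is unnecessary. The event \eqref{eq:eta} involves only the features. One draw therefore serves simultaneously for all datasets, risks, values of $\lambda$ and architectures with values in $\mathcal Z$.

\begin{rem}\label{rem:baseline}
Inequality \eqref{eq:dual} gives $|\cV_D-\cV|\le\frac14W\Gamma\sup_{\mathcal Z\times\mathcal Z}|\widetilde K_D-K|$. Even with the optimal kernel bound of \citet{ss}, this route needs a number of features proportional to $\Gamma^2/\varepsilon^2$ to reach an error $\varepsilon W$. By \eqref{eq:rate}, it suffices that $D\ge Ch\,\Gamma\varepsilon^{-2}\log^2(e\Gamma/\varepsilon)$, for $0<\varepsilon\le1$.
\end{rem}

\subsection{Rates for parametric representations}

When the representation is Lipschitz in finitely many parameters, the logarithms of $D$ disappear, and the latent set need not be bounded.

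\begin{thm}[Parametric rate]\label{thm:param}
Let $\Theta$ be a subset of the unit ball of $\R^m$, and suppose that $\|\psi_\theta(x)-\psi_{\theta'}(x)\|\le\ell\|\theta-\theta'\|$ for all $x,\theta,\theta'$. For $\delta\in(0,1)$, put
\[
h'=m\log\big(e+\sigma\ell\sqrt\Gamma\big)+\log\frac1\delta,\qquad
s_1=\sqrt{\frac{\Gamma h'}D},\qquad s_0=\sqrt{\frac{\Gamma\log(e/\delta)}D}.
\]
Then, with probability at least $1-\delta$,
\[
-CW(s_1+s_1^2)\le\cV_D-\cV\le CW(s_0+s_0^2).
\]
The right-hand inequality holds for every family of representations and every $p_K$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:param}.
\end{proof}

The size of the family appears on one side only. A rich family can make the RFF value too optimistic, but it does not make it more pessimistic. The next section shows that this optimism does occur.

\section{Lower bounds}\label{sec:lower}

\subsection{Optimal values}

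Consider quadratic hedging with the Gaussian kernel and a single path, which may be repeated any number of times. For $n\ge2$, take
\begin{equation}\label{eq:example}
Y-B_Tv_0=1,\qquad G_k=\sqrt{\lambda/n},\qquad X_k=x_k:=\frac1n\Big(k-\frac{n-1}2\Big),
\end{equation}
and $\cX=\{x_0,\dots,x_{n-1}\}$. Then $W=1$, $\Lambda=2\sqrt{\lambda n}$ and $\Gamma=4n$. In particular, for $\lambda\le1/2$ and $n=\lfloor1/\lambda\rfloor$, both $W$ and $\Lambda$ are of order one and $\Gamma$ is of order $1/\lambda$.

\begin{thm}[Cost of training the representation]\label{thm:lower}
There are universal constants $c,C_0>0$ such that the following holds for the data \eqref{eq:example} whenever $p\ge2$ and $D\ge C_0n$.
\begin{enumerate}
\item[(a)] Let $R\ge C_0n$, let $\Theta$ be the unit sphere of $\R^p$, and let $\psi_\theta(x)=Rx\theta$. With probability at least $3/4$,
\[
\cV-\cV_D\ge c\min\Big\{1,\sqrt{\Gamma p\log(R/n)/D}\Big\}.
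\]
\item[(b)] Let $R\ge C_0\log D$ and $p\log R\ge C_0\log n$. There is a finite family of representations with values on the sphere of radius $R$, depending only on $(n,p,R)$, such that with probability at least $3/4$,
\[
\cV-\cV_D\ge c\min\Big\{1,\sqrt{\Gamma p\log R/D}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (b) uses normalized representations, as do the experiments of \citet{dhm}. It shows that the quantity $s$ in \eqref{eq:rate} is optimal up to a factor $(\log D)^{3/2}$ in the range $s\le1$. In part (a), Theorem~\ref{thm:param} applies with $m=p$ and $\ell=R/2$. If $R\ge C_0\max\{p,n^2\}$ and $D\ge C_0np\log R$, the two theorems together give
\[
c\sqrt{\frac{\Gamma m\log R}D}\le\cV-\cV_D\le C\sqrt{\frac{\Gamma m\log R}D}
\]
with probability at least $1/2$. Hence Theorem~\ref{thm:param} is optimal up to a universal constant. For a single representation, the same theorem gives an error of order at most $\sqrt{\Gamma/D}$. The additional factor is therefore caused by training.

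\subsection{Optimal strategies}

Theorem~\ref{thm:main} gives a slower rate for the strategies when the risk has kinks. The exponent $1/4$ cannot be raised in any bound whose constants grow polynomially in $p$ and $R$.

\begin{thm}[Nonsmooth risks]\label{thm:quarter}
For every sufficiently large $D$, there is a hedging problem with the Gaussian kernel, the shortfall loss $\mathcal L(u)=u_+$, a single representation $\psi_\theta$, and
\[
\lambda=1,\quad\Lambda=4,\quad W=12,\quad p\le C\log^3D,\quad R\le\sqrt{\log D},
\]
such that $\|\phi^\star_{D,\theta}-\phi^\star_\theta\|_\infty\ge cD^{-1/4}(\log D)^{-1/2}$ with probability at least $c$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:quarter}.
\end{proof}

\subsection{Unbounded representations}\label{sec:unbounded}

For a normalized network, $R$ is the inverse of the smallest bandwidth allowed in training. The next result says how fast it may grow with $D$. The same threshold is known for the convergence of the kernel itself \citep{ct,ss}.

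\begin{cor}
Fix $p\ge2$ and the Gaussian kernel, and let $R_D\ge1$. If $\log R_D=o(D)$, then $\cV_D-\cV\to0$ almost surely, for every dataset and every sequence of families of representations bounded by $R_D$. Otherwise, there are a dataset and such a sequence for which $\cV_D-\cV$ does not tend to zero in probability.
\end{cor}

\begin{proof}
In the first case, \eqref{eq:eta} with $\delta=D^{-2}$ and the Borel--Cantelli lemma give $\eta_D\to0$. Apply Theorem~\ref{thm:main}(i) with $W=\Lambda^2/(4\lambda)$. In the second case, apply Theorem~\ref{thm:lower}(a) with $n=2$ along a subsequence on which $(\log R_D)/D$ is bounded away from zero.
\end{proof}

A free output bias leaves the exact problem unchanged, since $K$ is shift-invariant. It nevertheless changes the limit of the RFF problem, for every dataset on which hedging is useful.

\begin{prop}[Free output bias]
Suppose that $p_K$ has a density and that $\|\psi_\theta(x)\|\le R$ for all $\theta$ and $x$. For the enlarged family $\{\psi_\theta+t:\theta\in\Theta,\ t\in\R^p\}$, the value $\cV_D$ converges almost surely to the exact value for the penalty $\lambda/2$. This limit is at most $\cV-\lambda(\cR(0)-\cV)^2/(2\Lambda^2)$.
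\end{prop}

\begin{proof}
Almost surely, the vectors $w_j$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $t\mapsto(w_j^\top t+b_j)_{j\le D}$ then has dense range in the torus. Since the dataset is finite, the infimum over $t$ equals the infimum over all phases. As $(\beta,b)$ varies, $\beta\cos(u+b)$ runs through all $\beta'\cos u+\beta''\sin u$, with $\beta^2=\beta'^2+\beta''^2$. The problem is therefore that of the base kernel $\frac2D\sum_j\cos(w_j^\top(z-z'))$. By the uniform law of large numbers, this kernel converges almost surely to $2K$, uniformly on $\mathcal Z\times\mathcal Z$. By \eqref{eq:dual}, used in both directions, the values converge uniformly in $\theta$. Doubling the kernel amounts to halving $\lambda$.

Finally, halving $\lambda$ lowers $\cV(\theta)$ by at least $\frac\lambda2\|\phi_\theta^\star\|_{\cH_\theta}^2$, and $\Lambda\|\phi^\star_\theta\|_{\cH_\theta}\ge\cR(0)-\cV(\theta)$ by \eqref{eq:lip}. Let $\cV(\theta)\to\cV$.
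\end{proof}

\section{Conclusion}\label{sec:conclusion}

Up to logarithms, the number of random features needed for deep kernel hedging is, in the worst case, the product of the inverse ridge parameter, the inverse squared accuracy and the complexity of the representation. For parametric families our upper and lower bounds agree up to a constant. For arbitrary families a factor $(\log D)^{3/2}$ remains between them.

Like the theorem they sharpen, these results concern global minimizers on a fixed dataset. They do not address the optimization error or the out-of-sample error. The lower bounds use constructed data, and fewer features may well suffice on market data.

\section{Appendix}\label{sec:appendix}

For $r>0$, let $\chi_r(w,b)=\min\{2,r\|w\|\}$. Then $|\varphi_z-\varphi_{z'}|\le\sqrt2\chi_r$ whenever $\|z-z'\|\le r$. A variable $U\in[0,1]$ satisfies $\E e^U\le e^{2\E U}$. Applying this to $\chi_r^2/4$ and using Markov's inequality, we obtain
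\begin{equation}\label{eq:chi}
P_D\chi_r^2\le2\sigma^2r^2+4t/D\qquad\text{with probability at least }1-e^{-t}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:balls}}\label{app:balls}

The following lemma is a variant of \citet[Theorem 4.1]{hr}. We follow their idea of using finer Maurey approximations for smaller values of the function. A self-normalized inequality lets us treat all distortions at once.

\begin{lem}\label{lem:chain}
Let $h\ge1$, and let $\mathcal D$ be a set of at most $e^h$ measurable functions with values in $[-1,1]$. With probability at least $1-e^{-h}$, every $g$ in the convex hull of $\mathcal D$ satisfies
\[
\big|\|g\|_{P_D}-\|g\|_P\big|\le C\sqrt{h/D}\,\log(e+D/h).
\]
\end{lem}

\begin{proof}
We may assume $D\ge4h$. Let $\pi=P+P_D$, with $L^2$ norm $\|\cdot\|_\pi$.

\textbf{Step 1: a self-normalized bound.} For a fixed bounded $f$ and $t\ge1$,
\begin{equation}\label{eq:self}
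\mathbb P\big(|(P_D-P)f|>6\sqrt{t/D}\,\|f\|_\pi\big)\le4e^{-t}.
\end{equation}
Indeed, take an independent sample $(\omega_j')$ with empirical measure $P_D'$. With probability at least $1/2$, it satisfies $|(P'_D-P)f|\le2\|f\|_P/\sqrt D$ and $P'_Df^2\le4Pf^2$. Together with the event in \eqref{eq:self}, this implies $|\sum_jd_j|>(2t\sum_jd_j^2)^{1/2}$ for $d_j=f(\omega_j)-f(\omega_j')$. The $d_j$ are independent and symmetric. By Hoeffding's inequality, conditionally on the $|d_j|$, the last event has probability at most $2e^{-t}$.

\textbf{Step 2: the chain.} Define $J\ge1$ by $4^J\le D/h<4^{J+1}$. For $0\le j\le J$, put
\[
\tau_j=\sqrt{24J}\,2^{-j},\qquad T_j(x)=(x^2-\tau_j^2)_+,
\]
and let $\mathcal D_j$ be the set of averages of $4^j$ elements of $\mathcal D$, repetitions allowed. Note that $T_0=0$ on $[-1,1]$. For $j\ge1$, there are at most $\exp(2\cdot4^jh)$ functions $T_j(g_j)-T_{j-1}(g_{j-1})$ with $g_j\in\mathcal D_j$ and $g_{j-1}\in\mathcal D_{j-1}$. Apply \eqref{eq:self} to each of them with $t=3\cdot4^jh$. Outside an event of probability at most $4\sum_{j\ge1}e^{-4^jh}\le e^{-h}$, for every $g$ and every choice of $g_j\in\mathcal D_j$,
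\begin{equation}\label{eq:chain}
|(P_D-P)g^2|\le C\sum_{j=1}^J2^{j-J}\|T_j(g_j)-T_{j-1}(g_{j-1})\|_\pi+\pi|g^2-T_J(g_J)| .
\end{equation}

\textbf{Step 3: choice of the $g_j$.} Fix a sample for which \eqref{eq:chain} holds, and a convex combination $g$ of elements of $\mathcal D$. Let $g_j$ be the average of $4^j$ independent elements drawn with the weights of this combination. Write $\E'$ for the expectation over these draws, and $e_j=g_j-g$. Pointwise, $\E'e_j^2\le4^{-j}$ and $\E'e_j^4\le C16^{-j}$. By Hoeffding's inequality, $|e_j|>\tau_j/2$ with probability at most $2e^{-3J}\le2\cdot16^{-J}$.

Where $|g|\ge\tau_j/2$, we have $g^2\ge4^{-j}$ and $|T_j(g_j)-T_j(g)|\le2|g||e_j|+e_j^2$. Where $|g|<\tau_j/2$, we have $T_j(g)=0$ and $T_j(g_j)\le\mathbf 1\{|e_j|>\tau_j/2\}$. In both cases $\E'(T_j(g_j)-T_j(g))^2\le C(4^{-j}g^2+16^{-J})$. Hence
\[
\E'\|T_j(g_j)-T_j(g)\|_\pi\le C2^{-j}\big(\|g\|_\pi+2^{-J}\big).
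\]
Next, $0\le T_j(g)-T_{j-1}(g)\le3\tau_j^2\mathbf 1\{|g|>\tau_j\}$ and $\sum_j\tau_j^2\mathbf 1\{|g|>\tau_j\}\le\frac43g^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^J2^j\|T_j(g)-T_{j-1}(g)\|_\pi
\le C\sqrt J\sum_{j=1}^J\tau_j\,\pi(|g|>\tau_j)^{1/2}\le CJ\|g\|_\pi .
\]
Finally, $0\le g^2-T_J(g)\le\tau_J^2$. Taking $\E'$ in \eqref{eq:chain} and writing $\zeta=J2^{-J}$, we get
\[
\big|\|g\|_{P_D}^2-\|g\|_P^2\big|\le C\zeta\big(\|g\|_{P_D}+\|g\|_P\big)+C\zeta^2 .
\]
If $\|g\|_{P_D}+\|g\|_P\le\zeta$, the two norms differ by at most $\zeta$. Otherwise, dividing by their sum shows that they differ by at most $2C\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balls}]
For a signed measure $\mu$ on $\mathcal Z$, put $g_\mu=\int\varphi_z\,d\mu(z)$. The two unit balls are bounded convex subsets of $C(\mathcal Z)$. By \eqref{eq:balls}, their support functions are $\mu\mapsto\|g_\mu\|_P$ and $\mu\mapsto\|g_\mu\|_{P_D}$. By the Hahn--Banach theorem, the distance from $f$ to a convex set $\mathcal C\subset C(\mathcal Z)$ is $\sup_{\|\mu\|_1\le1}\inf_{f'\in\mathcal C}\int(f-f')\,d\mu$. Therefore
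\begin{equation}\label{eq:support}
\eta_D=\sup_{\|\mu\|_1\le1}\big|\|g_\mu\|_{P_D}-\|g_\mu\|_P\big| .
\end{equation}
A related duality is used by \citet{chen}. Writing $\varphi_z\varphi_{z'}=g_+^2-g_-^2$ with $g_\pm=(\varphi_z\pm\varphi_{z'})/2$, we deduce that $|\widetilde K_D-K|\le2(1+\sqrt2)\eta_D\le5\eta_D$.

Let $\mathcal Z_r$ be an $r$-net of $\mathcal Z$ with at most $(1+2R/r)^p$ points, and let $\mathcal D=\{\pm\varphi_z/\sqrt2:z\in\mathcal Z_r\}$. Moving the mass of $\mu$ to nearest points of the net changes $g_\mu$ by at most $\sqrt2\chi_r$. Thus
\[
\frac{\eta_D}{\sqrt2}\le\sup_{g\in\operatorname{conv}\mathcal D}\big|\|g\|_{P_D}-\|g\|_P\big|+\|\chi_r\|_P+\|\chi_r\|_{P_D}.
\]
For fixed $r$, apply the strong law of large numbers to $\chi_r^2$ and to the finitely many products of two elements of $\mathcal D$. This gives $\limsup_D\eta_D\le2\sqrt2\|\chi_r\|_P$ almost surely, and the right side tends to zero with $r$ by dominated convergence. For \eqref{eq:eta}, take $r=\sigma^{-1}\sqrt{p/D}$, so that $|\mathcal D|\le e^h$, and use Lemma~\ref{lem:chain} and \eqref{eq:chi} with $t=h$.
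\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The statements on $\Delta_D$ follow from Proposition~\ref{prop:balls}. By \eqref{eq:balls}, the unit balls of $\cH_\theta$ and $\cH_{\theta,D}$ are obtained by composing the two unit balls on $\mathcal Z$ with $\psi_\theta$. Hence $d(\cH_\theta,\cH_{\theta,D})\le\eta_D$ for every $\theta$. Lemma~\ref{lem:comp} with $\overline W=W$ gives (i) and (ii).

For (iii), fix $\theta$. Let $u,\tilde u$ be the gradients and $\mu,\tilde\mu$ the measures in \eqref{eq:foc} for $\cH_\theta$ and $\cH_{\theta,D}$, and put $\mu'=\tilde\mu-\mu$. Then $2\lambda(\phi^\star_{D,\theta}-\phi^\star_\theta)=f_1+f_2$, where
\[
f_1=\int\widetilde K_{\theta,D}(x,\cdot)\,d\mu'(x),\qquad
f_2=\int(\widetilde K_{\theta,D}-K_\theta)(x,\cdot)\,d\mu(x),
\]
and $\|f_2\|_\infty\le E:=5\Lambda\eta_D$. Put $L_2=L_1\|a\|_N^2$. Co-coercivity of the gradient of a smooth convex function gives
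\[
\frac{\|\mu'\|_1^2}{L_2}\le\frac{\|\tilde u-u\|_N^2}{L_1}
\le\big\langle\tilde u-u,\cE(\phi^\star_{D,\theta})-\cE(\phi^\star_\theta)\big\rangle_N
=-\frac1{2\lambda}\int(f_1+f_2)\,d\mu' .
\]
It follows that
\[
\|f_1\|^2_{\cH_{\theta,D}}=\int f_1\,d\mu'\le E\|\mu'\|_1-\frac{2\lambda}{L_2}\|\mu'\|_1^2\le\frac{E^2L_2}{8\lambda}.
\]
Since $\widetilde K_{\theta,D}\le2$, we get $\|f_1\|_\infty\le\frac E2\sqrt{L_2/\lambda}$, which proves (iii).

For (iv), \eqref{eq:balls} gives
\begin{equation}\label{eq:theta}
d(\cH_\theta,\cH_{\theta'})\le\sup_x\|\varphi_{\psi_\theta(x)}-\varphi_{\psi_{\theta'}(x)}\|_P
=\sup_x\sqrt{2-2\kappa(\psi_\theta(x)-\psi_{\theta'}(x))}.
\end{equation}
This tends to zero as $\theta'\to\theta$. By Lemma~\ref{lem:comp}, the map $\theta\mapsto(\cV(\theta),\phi_\theta^\star)\in\R\times C(\cX)$ is continuous. Suppose that $\Delta_D\to0$. Every subsequence of $(\theta_D^\star)$ has a further subsequence with a limit $\bar\theta$. By (i), $\cV(\bar\theta)=\cV$. By (ii), $\phi^\star_{D,\theta_D^\star}\to\phi^\star_{\bar\theta}$ uniformly along that subsequence.
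\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}\label{app:param}

We use Bernstein's inequality in a separable Hilbert space \citep{pinelis}. If $\|\xi\|\le B$ and $P\|\xi\|^2\le V$, then $\|(P_D-P)\xi\|\le C(\sqrt{Vt/D}+Bt/D)$ with probability at least $1-2e^{-t}$.

\begin{proof}
Let $\mu_\theta$ be the measure in \eqref{eq:foc} for $\cH_\theta$. It does not depend on the features. Put
\[
g_\theta=\int\varphi_{\psi_\theta(x)}\,d\mu_\theta(x),\qquad F_\theta=\frac{g_\theta^2}{4\lambda W}.
\]
By \eqref{eq:strong}--\eqref{eq:dual}, we have $2\lambda\phi_\theta^\star(x)=P(g_\theta\varphi_{\psi_\theta(x)})$ and
\begin{equation}\label{eq:F}
F_\theta\le\frac\Gamma2,\qquad PF_\theta=\frac{\lambda\|\phi^\star_\theta\|_{\cH_\theta}^2}W\le1,\qquad
\cV_D(\theta)\ge\cV(\theta)-W(P_D-P)F_\theta .
\end{equation}

\textbf{Step 1: the right-hand inequality.} This is the Monte Carlo argument of \citet{rr08}, with the variance taken into account. Fix $\theta$ with $\cV(\theta)\le\cV+Ws_0$. The function $\phi(x)=P_D(g_\theta\varphi_{\psi_\theta(x)})/(2\lambda)$ satisfies $\lambda\|\phi\|^2_{\cH_{\theta,D}}\le WP_DF_\theta$. Define $\xi(\omega)\in L^2(\nu)$ by $\xi(\omega)(x)=\Lambda g_\theta(\omega)\varphi_{\psi_\theta(x)}(\omega)/(2\lambda W)$. By \eqref{eq:lip},
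\[
\cV_D\le\overline\cR(\phi)+\lambda\|\phi\|^2_{\cH_{\theta,D}}
\le\cV(\theta)+W\|(P_D-P)\xi\|_{L^2(\nu)}+W(P_D-P)F_\theta .
\]
Since $\|\xi\|^2\le2\Gamma F_\theta$, both $\|\xi\|$ and $F_\theta$ are at most $\Gamma$ and have second moment at most $2\Gamma$. Bernstein's inequality gives the claim with probability at least $1-\delta/2$.

\textbf{Step 2: regularity in $\theta$.} The right side of \eqref{eq:theta} is at most $\gamma:=\sigma\ell\|\theta-\theta'\|$. Hence $2\lambda\int\phi_\theta^\star\,d\mu_{\theta'}$ differs from $P(g_\theta g_{\theta'})$ by at most $\Lambda\gamma\|g_\theta\|_P$, and symmetrically. Also, $2\lambda\int\phi^\star_\theta\,d\mu_\theta=Pg_\theta^2$. Adding the subgradient inequalities \eqref{eq:foc} for $\theta$ and $\theta'$ gives $\int(\phi^\star_\theta-\phi^\star_{\theta'})\,d(\mu_\theta-\mu_{\theta'})\le0$. Therefore
\[
\|g_\theta-g_{\theta'}\|_P^2\le\Lambda\gamma\big(\|g_\theta\|_P+\|g_{\theta'}\|_P\big)\le4\Lambda\gamma\sqrt{\lambda W}.
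\]
Since $(g_\theta+g_{\theta'})^2\le8\Lambda^2$, we obtain, with $A=1+\sigma\ell\sqrt\Gamma$,
\begin{equation}\label{eq:holder}
P(F_\theta-F_{\theta'})^2\le2\Gamma A\|\theta-\theta'\| .
\end{equation}

\textbf{Step 3: chaining.} Let $J$ be the least nonnegative integer with $4^{-J}\le s_1$. For $0\le j\le J$, take a $(4^{-j}/A)$-net $\Theta_j\subset\Theta$ with $\log|\Theta_j|\le C(j+1)h'$. Let $\theta_j$ be a point of $\Theta_j$ nearest to $\theta$. By \eqref{eq:F} and \eqref{eq:holder}, the functions $F_{\theta_0}$ (for $j=0$) and $F_{\theta_j}-F_{\theta_{j-1}}$ (for $j\ge1$) are bounded by $\Gamma$ and have second moment at most $C\Gamma4^{-j}$. Apply Bernstein's inequality with $t=C(j+1)h'$ and take a union bound. With probability at least $1-\delta/4$, for all $\theta$,
\[
(P_D-P)F_{\theta_J}\le C\sum_{j=0}^J\big(2^{-j}\sqrt{j+1}\,s_1+(j+1)s_1^2\big)\le C(s_1+s_1^2).
\]
The last step uses $(J+1)^2s_1\le C$ when $s_1<1$, and $J=0$ otherwise. By \eqref{eq:F}, $\cV_D(\theta_J)\ge\cV-CW(s_1+s_1^2)$. In particular, $\cR(0)-\cV_D(\theta_J)\le CW(1+s_1)^2$.

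\textbf{Step 4: from the net to $\Theta$.} The maps $\psi_\theta$ and $\psi_{\theta_J}$ differ by at most $r=\ell4^{-J}/A$, and $\sigma r\le\sqrt{h'/D}$. By \eqref{eq:balls} and \eqref{eq:chi}, with probability at least $1-\delta/4$, for all $\theta$,
\[
d(\cH_{\theta_J,D},\cH_{\theta,D})\le\sqrt2\|\chi_r\|_{P_D}\le C\sqrt{h'/D}.
\]
Lemma~\ref{lem:comp} now gives $\cV_D(\theta)\ge\cV_D(\theta_J)-CWs_1(1+s_1)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\epsilon_j$ be independent random signs. We use two results on a finite set $T\subset\R^D$. First, if its points are $\alpha$-separated in the Euclidean norm and their coordinates are bounded by $B$ in absolute value, then
\begin{equation}\label{eq:sudakov}
\E\max_{t\in T}\sum_j\epsilon_jt_j\ge c\min\big\{\alpha\sqrt{\log|T|},\ \alpha^2/B\big\}
\end{equation}
\citep{talagrand}. Second, the left side does not increase when a $1$-Lipschitz function vanishing at zero is applied to every coordinate \citep[proof of Theorem 4.12]{lt}. We need the following one-sided consequence.

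\begin{lem}\label{lem:minor}
Let $A\ge1$ and $q\in(0,1]$. Let $\mathcal F$ be a finite family of functions such that $PF^2\le Aq$, $PF^4\le Aq$ and $\Var_P(F-F')\ge q/A$ for all distinct $F,F'\in\mathcal F$. Put $H=\min\{\log|\mathcal F|,qD\}$. There are $c_A,C_A>0$, depending only on $A$, such that if $H\ge C_A$, then with probability at least $3/4$,
\[
\max_{F\in\mathcal F}(P_D-P)F\ge c_A\sqrt{qH/D}.
\]
\end{lem}

\begin{proof}
In this proof, constants may depend on $A$. Put $v=qD$. Take independent samples $(\omega_j^+)$ and $(\omega_j^-)$, and let $\omega_j$ be $\omega_j^+$ or $\omega_j^-$ according to the sign $\epsilon_j$. Then $D(P_D-P)F=M_F+\sum_j\epsilon_jt_j^F$, where
\[
M_F=\sum_j\Big(\frac{F(\omega_j^+)+F(\omega_j^-)}2-PF\Big),\qquad
t^F_j=\frac{F(\omega^+_j)-F(\omega^-_j)}2 .
\]
Let $\bar t^F_j$ be the projection of $t^F_j$ onto $[-8A,8A]$. Then
\[
\E(t_j^F-\bar t^F_j)^2\le\frac{\E(t_j^F)^4}{(8A)^2}\le\frac q{64A},\qquad
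\E(t_j^F-t_j^{F'})^2\ge\frac q{2A},
\]
and so $\E(\bar t_j^F-\bar t_j^{F'})^2\ge q/(5A)$. By Chernoff's bound, $\|\bar t^F-\bar t^{F'}\|^2\ge v/(10A)$ except with probability $e^{-c_1v}$, for some $c_1\in(0,1]$. Keep only $\lceil e^{c_1H/4}\rceil$ of the functions. For large $C_A$, all the remaining pairs are separated in this way with probability at least $19/20$.

Call $F$ good if $M_F^2+\|t^F\|^2\le40Av$. The left side has mean at most $Av$. By two applications of Markov's inequality, at least half of the remaining functions are good with probability at least $19/20$.

Condition on samples $(\omega_j^\pm)$ with both properties, and let $Z$ be the maximum of $\sum_j\epsilon_jt_j^F$ over the good functions. Contraction and \eqref{eq:sudakov} give $\E Z\ge c\sqrt{vH}$, since $H\le v$. The Efron--Stein inequality gives $\Var Z\le2\max_{F\text{ good}}\|t^F\|^2\le Cv$. With conditional probability at least $19/20$, we thus have $D\max_F(P_D-P)F\ge c\sqrt{vH}-C\sqrt v$. For large $C_A$, this proves the lemma.
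\end{proof}

We also use a covering bound: at least $(2r)^{1-p}$ balls of radius $r\le1$ are needed to cover the unit sphere of $\R^p$. Indeed, the concentric balls of radius $2r$ cover the shell $\{1-r\le\|z\|\le1+r\}$, whose volume is at least $2r$ times that of the unit ball.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $S_\theta=n^{-1/2}\sum_k\varphi_{\psi_\theta(x_k)}$. By \eqref{eq:balls}, $\cV(\theta)$ is the minimum over $f$ of $(1-\sqrt\lambda P(fS_\theta))^2+\lambda Pf^2$, and likewise for $P_D$. Hence
\begin{equation}\label{eq:closed}
\cV=\frac1{1+\max_\theta PS_\theta^2},\qquad\cV_D=\frac1{1+\max_\theta P_DS_\theta^2}.
\end{equation}

\textbf{Part (a).} Put $r=R/n$ and $u_\theta=rw^\top\theta$. Then $S_\theta^2=nF_\theta$, where
\[
F_\theta=2\cos^2(b)\,\Phi(u_\theta),\qquad
\Phi(u)=\Big(\frac1n\sum_k\cos(nx_ku)\Big)^2=\frac{\sin^2(nu/2)}{n^2\sin^2(u/2)} .
\]
The function $\Phi$ is $2\pi$-periodic, takes values in $[0,1]$ and has mean $1/n$. It is at least $3/4$ on $[-1/n,1/n]$ and at most $1/2$ on $[\pi/2,3\pi/2]$. By rotation invariance, $PF_\theta$ does not depend on $\theta$.

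Let $\Theta_0\subset\Theta$ be maximal subject to $\|\theta\pm\theta'\|\ge4/r$ for distinct elements. The covering bound gives $2|\Theta_0|\ge(r/8)^{p-1}$, so $\log|\Theta_0|\ge\frac p4\log r$ for large $C_0$. For distinct $\theta,\theta'\in\Theta_0$ we have $1-|\theta^\top\theta'|\ge8/r^2$. For integers $j,l$, it follows that
\[
\E e^{\mathrm i(ju_\theta+lu_{\theta'})}=e^{-r^2\|j\theta+l\theta'\|^2/2}\le e^{-4(j^2+l^2)} .
\]
The sum over $(j,l)\ne(0,0)$ is less than $1/2$. Hence $(u_\theta,u_{\theta'})$ modulo $2\pi$ has a density between $1/2$ and $3/2$ with respect to the uniform law. Consequently $PF_\theta\le3/(2n)$, $PF_\theta^2\le3/n$ and $PF_\theta^4\le12/n$.

With probability at least $1/(8\pi n)$, we have $u_\theta\in[-1/n,1/n]$ and $u_{\theta'}\in[\pi/2,3\pi/2]$ modulo $2\pi$, and $2\cos^2b\ge1$. On this event $F_\theta-F_{\theta'}\ge1/4$. As the means agree, $\Var_P(F_\theta-F_{\theta'})\ge c/n$. Lemma~\ref{lem:minor} with $q=1/n$ now gives, with probability at least $3/4$,
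\[
\max_\theta(P_D-P)S_\theta^2\ge c\min\big\{1,\sqrt{np\log r/D}\big\}.
\]
Since $PS_\theta^2$ is constant and at most $3/2$, \eqref{eq:closed} proves (a).

\textbf{Part (b).} Choose a maximal set $\{z_1,\dots,z_T\}$ on the sphere of radius $R$ such that $\|\sum_ic_iz_i\|\ge\sqrt R$ for all integers $c_i$ with $0<\sum_i|c_i|\le8$. By maximality, every $z$ on the sphere satisfies $\|c_0z+\sum_ic_iz_i\|<\sqrt R$ for some integers with $1\le c_0\le8$ and $\sum_{i\ge1}|c_i|\le7$. The sphere is thus covered by $8(2T+1)^7$ balls of radius $\sqrt R$. By the covering bound, $\log T\ge cp\log R$.

Form $n$ disjoint groups $\{z_{k,1},\dots,z_{k,M}\}$, $0\le k<n$, of $M=\lfloor T/n\rfloor$ points. For large $C_0$, we still have $\log M\ge cp\log R$. Let $\Theta$ be a maximal set of words in $\{1,\dots,M\}^n$ with pairwise Hamming distances at least $n/2$. Then $|\Theta|\ge M^n/(2^nM^{n/2})$, so $\log|\Theta|\ge cnp\log R$. Set $\psi_\theta(x_k)=z_{k,\theta_k}$.

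Expand a product of at most eight functions $\varphi_{z_i}$ in complex exponentials. Each nonconstant term has expectation of modulus at most $e^{-R/2}\le D^{-6}$. Hence every joint moment of $(S_\theta,S_{\theta'})$ of degree at most eight is within $16n^4D^{-6}\le16D^{-2}$ of its value in the model where the $\varphi_{z_i}$ are independent copies of $\sqrt2\cos b$.

In that model, $\E S_\theta^2=1$, and $\E S_\theta^8\le C$ by Hoeffding's inequality. For words at distance $j\ge n/2$, write $S_\theta=U+V$ and $S_{\theta'}=U'+V$, where $V$ collects the common terms. The three variables are independent and centered, so
\[
\Var(S_\theta^2-S_{\theta'}^2)\ge2\Var(U^2)=\frac{4j^2-3j}{n^2}\ge\frac14 .
\]
For large $C_0$, Lemma~\ref{lem:minor} therefore applies under $P$ to $\{S_\theta^2\}$ with $q=1$ and a universal $A$. With probability at least $3/4$, it gives $\max_\theta(P_D-P)S_\theta^2\ge c\min\{1,\sqrt{np\log R/D}\}$. Since $|PS_\theta^2-1|\le16D^{-2}$ for all $\theta$, \eqref{eq:closed} proves (b).
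\end{proof}

\subsection{Proof of Theorem~\ref{thm:quarter}}\label{app:quarter}

\begin{proof}
We place many paths exactly at the kink of the loss. The sampling error pushes some of them into shortfall, and the resulting corrections all have the same sign.

Let $M=\lfloor\sqrt D/\log D\rfloor$ and $p=\lceil4\log^3M\rceil$. By Hoeffding's inequality for random sign vectors, there are $M$ unit vectors in $\R^p$ with pairwise inner products at most $1/\log M$. Multiply them by $\sqrt{\log M}$ to obtain $z_1,\dots,z_M$, and put $z_0=0$. Then $K(z_0,z_i)=M^{-1/2}$ and $K(z_i,z_j)\le e/M$ for distinct $i,j\ge1$.

Take $\cX=\{z_0,\dots,z_M\}$, the identity representation, $v_0=0$, and $2M$ one-period paths with gain $4$. Half of the paths have feature $z_0$ and liability $20$. The others have features $z_1,\dots,z_M$ and liability $4M^{-1/2}$. Thus
\[
\cR(\phi)=2\big(5-\phi(z_0)\big)_++\frac2M\sum_{i=1}^M\big(M^{-1/2}-\phi(z_i)\big)_+ .
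\]
The function $K(z_0,\cdot)$ satisfies the first-order condition of the exact problem, with zero subgradients at the $M$ kinks. Hence $\phi_\theta^\star(z_0)=1$. For the RFF problem, the first-order condition gives
\[
\phi^\star_{D,\theta}=\sum_{i=0}^M\alpha_i\widetilde K_D(z_i,\cdot),\qquad\alpha_0\in[0,1],\quad\alpha_i\in[0,1/M]\quad(i\ge1).
\]
In particular $\phi^\star_{D,\theta}\le4$, which forces $\alpha_0=1$. For $i\ge1$, either $\alpha_i=1/M$ or $\phi^\star_{D,\theta}(z_i)\ge M^{-1/2}$.

By Hoeffding's inequality and a union bound, $|\widetilde K_D-K|\le1/M$ on $\cX\times\cX$ with probability tending to one. Put $\xi_i=K(z_0,z_i)-\widetilde K_D(z_0,z_i)$ and $\Sigma=\sum_{i\ge1}\alpha_i$. On this event, either alternative implies $(\xi_i)_+\le2\alpha_i+4\Sigma/M$. Summing gives $\sum_i(\xi_i)_+\le6\Sigma$, and so
\begin{equation}\label{eq:shift}
\phi^\star_{D,\theta}(z_0)-1\ge\frac\Sigma{2\sqrt M}-\frac1M\ge\frac1{12\sqrt M}\sum_{i=1}^M(\xi_i)_+-\frac1M .
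\end{equation}

Each $\xi_i$ is an average of $D$ independent, bounded, centered variables. Their variance is at least $1/2$, because $P(\varphi_{z_0}^2\varphi_{z_i}^2)=1+\frac12\kappa(2z_i)\ge1$. Thus $\E\xi_i^2\ge1/(2D)$ and $\E\xi_i^4\le C/D^2$. H\"older's inequality gives $\E(\xi_i)_+=\frac12\E|\xi_i|\ge c/\sqrt D$. Since $\E(\sum_i(\xi_i)_+)^2\le CM^2/D$, the Paley--Zygmund inequality shows that $\sum_i(\xi_i)_+\ge cM/\sqrt D$ with probability at least $c$. The right side of \eqref{eq:shift} is then at least $c\sqrt{M/D}-1/M$, which proves the claim for large $D$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Avron et~al.(2017)]{avron}
H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.

\bibitem[Bach(2017)]{bach}
F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18, 2017.

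\bibitem[Buehler et~al.(2019)]{buehler}
H.~Buehler, L.~Gonon, J.~Teichmann and B.~Wood. Deep hedging. \emph{Quantitative Finance}, 19, 2019.

\bibitem[Burstein et~al.(2026)]{bik}
W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem[Chen et~al.(2023)]{chen}
H.~Chen, J.~Long and L.~Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642, 2023.

\bibitem[Cortes et~al.(2010)]{cortes}
C.~Cortes, M.~Mohri and A.~Talwalkar. On the impact of kernel approximation on learning accuracy. \emph{AISTATS}, 2010.

\bibitem[Cs\"org\H{o} and Totik(1983)]{ct}
S.~Cs\"org\H{o} and V.~Totik. On how long interval is the empirical characteristic function uniformly consistent? \emph{Acta Scientiarum Mathematicarum}, 45, 1983.

\bibitem[Dupret et~al.(2026)]{dhm}
J.-L.~Dupret, D.~Hainaut and E.~Motte. Deep kernel hedging. arXiv:2609.34474, 2026.

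\bibitem[Dutta and Dutta(2026)]{dutta}
S.~Dutta and K.~Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.

\bibitem[Haviv and Regev(2016)]{hr}
I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016. arXiv:1507.01768.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2021)]{li}
Z.~Li, J.-F.~Ton, D.~Oglic and D.~Sejdinovic. Towards a unified analysis of random Fourier features. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Ming and Yu(2026)]{ming}
P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

\bibitem[Nian et~al.(2018)]{nian}
K.~Nian, T.~F.~Coleman and Y.~Li. Learning minimum variance discrete hedging directly from the market. \emph{Quantitative Finance}, 18, 2018.

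\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem[Rahimi and Recht(2007)]{rr07}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem[Rahimi and Recht(2008)]{rr08}
A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. \emph{NIPS}, 2008.

\bibitem[Rudelson and Vershynin(2008)]{rv}
M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61, 2008.

\bibitem[Rudi and Rosasco(2017)]{rudi}
A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. \emph{NIPS}, 2017.

\bibitem[Sriperumbudur and Szab\'o(2015)]{ss}
B.~K.~Sriperumbudur and Z.~Szab\'o. Optimal rates for random Fourier features. \emph{NIPS}, 2015.

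\bibitem[Steinwart and Christmann(2008)]{sc}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Sutherland and Schneider(2015)]{sutherland}
D.~J.~Sutherland and J.~Schneider. On the error of random Fourier features. \emph{UAI}, 2015.

\bibitem[Talagrand(1993)]{talagrand}
M.~Talagrand. Regularity of infinitely divisible processes. \emph{Annals of Probability}, 21, 1993.

\bibitem[Wang(2026)]{wang}
C.~Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.

\bibitem[Wilson et~al.(2016)]{wilson}
A.~G.~Wilson, Z.~Hu, R.~Salakhutdinov and E.~P.~Xing. Deep kernel learning. \emph{AISTATS}, 2016.

\end{thebibliography}}

\end{document}
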